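\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{{\it Proof:\quad}}{\hfill $\square$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The Limits of Multi-Step Inertial Momentum in Federated Learning: Tight Non-Convex and PL Bounds for Constant-Parameter FedMIM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local updates in federated learning drift apart on heterogeneous data. FedMIM counters the drift by adding the last $J$ global increments to each of the $K$ local steps. We determine how much this can achieve. We consider plain model averaging with $K\ge2$ and constant parameters. The look-ahead weights have total size at most $K$, and the method must not diverge exponentially on convex quadratics. The objectives are smooth, and either non-convex or Polyak--{\L}ojasiewicz (PL) with a large condition number. They have $(G,B)$-dissimilarity with $B\ge2$ and gradient variance $\sigma^2\le KG^2$. For small $\eps$, the best tuning reaches gradient norm $\eps$ in $\Theta\big(D(\nu^2/\eps^2+\Phi)\big)$ rounds, with absolute constants. Here $D$ is the complexity of gradient descent and $\nu^2$ is the variance of one round. The drift factor $\Phi$ depends on $H=G/\eps$. For nonnegative inertial weights, $\Phi=\sqrt H$ for every $J\ge1$, so additional steps do not help. For signed weights, $\Phi=\min_{1\le n\le J+1}nH^{1/n}$, so every step improves the exponent until $\Phi$ reaches order $\ln H$. If the depth is free and the negative weights have total size at most $\delta\le1$, then $\Phi=\delta^{-1}\ln^2(1+\delta^{1/2}H^{1/4})$. For non-convex objectives with exact gradients and full participation, we also determine, up to a factor $\mathcal O(J)$, what a larger look-ahead gains for the auxiliary sequence of FedMIM.
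\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) saves communication by letting each client take several gradient steps before the server averages the models \cite{fedavg}. When the clients hold different data, these steps pull the local models apart and bias their average. A small local step reduces the bias but slows the training. For FedAvg with plain averaging, the standard non-convex guarantee therefore contains a term of order $G/\eps^{3}$, where $G$ measures the heterogeneity and $\eps$ is the target gradient norm \cite{scaffold,koloskova}.

Liu \textit{et al.} \cite{fedmim} proposed FedMIM, restated in Algorithm~\ref{alg}, to ease this conflict. All clients add the same combination of past global increments to their iterates, with inertial weights $\alpha_j$. They add a second combination to their query points, with look-ahead weights $\beta_j$. In the reported experiments, two inertial steps perform better than one. The convergence bounds of \cite{fedmim} cover non-convex and PL objectives with $\alpha_j\ge0$, and they do not improve with the number $J$ of steps. This leaves open whether the analysis or the algorithm is responsible.

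In this paper, we prove lower bounds for FedMIM and construct tunings that match them. Within the weights analyzed in \cite{fedmim}, one inertial step is already optimal. Further steps help only if some weights are negative, and a small amount of negative weight is enough.

\begin{algorithm}[t]
\caption{FedMIM \cite{fedmim}, with arbitrary real weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$; weights $(\alpha_j,\beta_j)_{0\le j<J}$ with $A=1-\sum_j\alpha_j>0$; learning rate $\eta_l>0$. Set $x_t=x_0$ for $t<0$.
\FOR{$t=0,1,2,\dots$}
\STATE $v_t=x_t-x_{t-1}$, \quad $m_t=\sum_j\alpha_jv_{t-j}$, \quad $\ell_t=\frac1K\sum_j\beta_jv_{t-j}$
\STATE draw a uniform subset $\mathcal S_t$ of $S$ clients, independently of the past
\FOR{$i\in\mathcal S_t$ and $k=0,\dots,K-1$, starting from $x^t_{i,0}=x_t$}
\STATE draw a stochastic gradient $g^t_{i,k}$ of $f_i$ at $y^t_{i,k}=x^t_{i,k}+\ell_t$
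\STATE $x^t_{i,k+1}=x^t_{i,k}+m_t/K-A\eta_l\,g^t_{i,k}$
\ENDFOR
\STATE $x_{t+1}=\frac1S\sum_{i\in\mathcal S_t}x^t_{i,K}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Contribution.} Our results concern constant parameters that are stable on convex quadratics. They assume $K,B\ge2$, $\sigma^2\le KG^2$, small $\eps$ and, in the PL case, a large condition number.
\begin{itemize}
\item For look-ahead weights of total size at most $K$, we find the optimal round complexity for every depth $J$, up to absolute constants. The result covers non-convex and PL objectives, gradient noise and partial participation. In the non-convex case, the drift term is of order $\eps^{-2-1/(J+1)}$ for fixed $J$. A factor $\ln(G/\eps)$ remains at every depth.
\item Under the same bound on the look-ahead, we find the optimal complexity when the depth is free and the negative weights have total size at most $\delta\le1$. The drift factor is $\sqrt{G/\eps}$ for $\delta=0$ and of order $\ln^2(G/\eps)$ for every fixed $\delta>0$.
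\item For non-convex objectives with exact gradients and full participation, we find the trade-off between depth and look-ahead for the auxiliary sequence of \cite{fedmim}, up to a factor $\mathcal O(J)$.
\end{itemize}

\section{Related Work}

We group the earlier work into three lines. To our knowledge, none of it gives a lower bound for FedMIM, or an FL rate whose exponent improves with each inertial step.

\textbf{Momentum in FL.} Xu \textit{et al.} \cite{fedcm} propose FedCM, which corresponds to $J=1$ and $\beta=0$. Their bound has a $T^{-2/3}$ drift term. Cheng \textit{et al.} \cite{cheng} remove the heterogeneity term under full participation by tuning the local and server learning rates separately. Algorithm~\ref{alg} has no server learning rate, and our lower bounds do not apply to methods that have one. Zaccone \textit{et al.} \cite{ghbm} average the momentum over a cycle of rounds to handle cyclic participation, and \cite{limits} shows that classical momentum remains sensitive to heterogeneity in that setting.

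\textbf{Lower bounds.} Karimireddy \textit{et al.} \cite{scaffold} exhibit the drift of FedAvg with one quadratic and one linear client, and Lemma~\ref{lem:trap} adapts their example. Sharper bounds for local SGD on convex problems appear in \cite{woodworth,glasgow,patel}. Wang \cite{wang} relates the fixed-point error of local updates to their conditioning. For centralized non-convex optimization, Carmon \textit{et al.} \cite{carmon} use functions that reveal one coordinate at a time. Arjevani \textit{et al.} \cite{arjevani} derive the optimal $\sigma^2/\eps^4$ term, and Yue \textit{et al.} \cite{yue} treat PL functions with a chain of shrinking scales. Lemma~\ref{lem:chain} builds on these chains. Our new step is to bound the number of rounds that an inertial recursion spends on each link.

\textbf{Multi-step inertia.} Liang \textit{et al.} \cite{liang} introduce a multi-step inertial scheme with two sets of weights and allow negative values. Sarlette \cite{sarlette} shows that memory beyond one step does not accelerate symmetric linear iterations. Depth matters in our setting because client drift caps the gradient coefficient. Li \textit{et al.} \cite{admm} observe gains from several inertial steps in federated ADMM and prove convergence for one step. Our tunings borrow two ideas. Filters with a high-order zero at $z=1$, including such filters with small $\ell_1$ norm, come from sigma-delta quantization \cite{daubechies,gunturk}. Cancelling the lag of an average by a long look-ahead is the idea of implicit gradient transport \cite{igt}.

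\section{FedMIM as a Linear Filter}

In this section, we fix the notation and explain the mechanism behind the bounds.

\subsection{Problem Setup}

There are $N\ge2$ clients, of which $S\in\{1,\dots,N\}$ take part in each round. The goal is to find a point with a small gradient of $f=\frac1N\sum_{i=1}^Nf_i$. As in the analysis of \cite{fedmim}, the active clients know the true increments $v_{t-j}$.

\textbf{Notations.} A \emph{tuning} is a choice of $J\ge0$, $\alpha$, $\beta$ and $\eta_l$. Its \emph{depth} is $J$, its \emph{negative mass} is $\sum_j\max\{-\alpha_j,0\}$, and its \emph{look-ahead} is $\rho=\sum_j|\beta_j|$. Depth $0$ is FedAvg. The tunings tabulated in \cite{fedmim} have negative mass $0$ and $\rho\le1$. We write $\gamma=A\eta_l$, $h=K\gamma$ and $\eta=K\eta_l$. The relation $\asymp$ hides only absolute constants.

A tuning is \emph{stable} if, for every $\lambda\in(0,L]$, it gives $\limsup_t|x_t|^{1/t}\le1$ when all clients have $f_i(x)=\lambda x^2/2$, gradients are exact and $x_0=1$. Here $L$ is the smoothness constant. Thus stability only excludes exponential divergence on identical convex quadratics.

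\subsection{Response Time of a Tuning}

Let $\bar g_t$ be the average of the $SK$ stochastic gradients of round $t$. Then $v_{t+1}=m_t-h\bar g_t$. Define the power series
\[
a(z)=1-\sum_j\alpha_jz^{j+1},\quad b(z)=\frac1K\sum_j\beta_jz^j,\quad
w(z)=\frac1{(1-z)a(z)}=\sum_{r\ge0}w_rz^r,\quad \frac1{a(z)}=\sum_{r\ge0}\tilde w_rz^r .
\]
Solving the recursion gives
\begin{equation}\label{eq:conv}
x_t=x_0-h\sum_{s<t}w_{t-1-s}\bar g_s,\qquad
x_t+m_t=x_0-h\sum_{s<t}w_{t-s}\bar g_s,\qquad
v_t=-h\sum_{s<t}\tilde w_{t-1-s}\bar g_s .
\end{equation}
The theorems of \cite{fedmim} are stated for the auxiliary sequence $u_t=x_0-\eta\sum_{s<t}\bar g_s$. The sequence $x_t-x_0$ is the convolution of $u_t-x_0$ with the coefficients of $M(z)=A/a(z)$.

The \emph{response time} $\tau$ is the largest integer $\tau\ge0$ with
\begin{equation}\label{eq:tau}
hL\sum_{r<\tau}\Big(|w_r|+\frac\rho K|\tilde w_r|\Big)\le1 .
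\end{equation}
It is finite, because $\sum_r|w_r|<\infty$ would contradict $(1-z)a(z)w(z)=1$ at $z=1$. Roughly, $\tau$ rounds must pass before a newly visible gradient can move the query point by one gradient-descent step.

Client drift forces $hL=\mathcal O(\eps/G)$ whatever the weights are. Inertia must then amplify a very small input, and a hard objective makes it repeat this in many successive directions. With nonnegative weights, the response to a constant gradient grows at most like $t^2$. With $J$ signed weights, it can grow like $t^{J+1}$.

\section{Complexity Analysis}

In this section, we state the assumptions and the main results. The first four assumptions are those of \cite{fedmim}.

\begin{assumption}\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-f_*\le\Delta$, where $f_*=\inf f$.
\end{assumption}
\begin{assumption}\label{a2}
$\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f_*)$ for all $x$. The value $\mu=0$ gives the general non-convex case.
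\end{assumption}
\begin{assumption}\label{a3}
Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{a4}
$\frac1N\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$ for all $x$.
\end{assumption}
\begin{assumption}\label{a5}
The constants satisfy $K\ge2$, $B\ge2$, $\sigma^2\le KG^2$, $L\ge10^4\mu$, $L\Delta\ge10^4\eps^2$ and $G\ge\max\{B,10^4\}\,\eps$.
\end{assumption}

Assumption~\ref{a5} is in force from now on. A problem, in any dimension, is \emph{admissible} if it satisfies Assumptions~\ref{a1}--\ref{a4}. The \emph{complexity} $T_x$ of a tuning is the least $T$ such that
\[
\min_{t\le T}\E\|\nabla f(x_t)\|^2\le\eps^2\quad\text{for every admissible problem},
\]
with $T_x=\infty$ if there is no such $T$. We define $T_u$ in the same way with $u_t$ in place of $x_t$. A tuning may depend on $\eps$ and on all the constants. Put
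\[
D=\frac L\mu\ln\Big(1+\frac{\mu\Delta}{\eps^2}\Big),\qquad
\varkappa=\frac{N-S}{S(N-1)},\qquad
\nu^2=\frac{\sigma^2}{SK}+\varkappa G^2,\qquad H=\frac G\eps ,
\]
with $D=L\Delta/\eps^2$ when $\mu=0$. All proofs are in the Appendix.

\begin{theorem}\label{thm:depth}
Let $J\ge0$. Over all stable tunings with depth at most $J$ and $\rho\le K$,
\[
\min T_x\asymp D\Big(\frac{\nu^2}{\eps^2}+\Lambda_J(H)\Big),\qquad
\Lambda_J(H)=\min_{n\in\{1,\dots,J+1\}}nH^{1/n}.
\]
This order is attained with $\beta=0$ and $a(z)=(1-(1-H^{-1/n})z)^{n-1}$, where $n$ is a minimizer.
\end{theorem}

\begin{remark}
For $\mu=0$, fixed $J$ and large $T$, the best guarantee on the squared gradient norm after $T$ rounds has order
\[
\nu\sqrt{\frac{L\Delta}{T}}+\Big(\frac{L\Delta\,G^{1/(J+1)}}{T}\Big)^{\frac{2J+2}{2J+3}} .
\]
The drift exponents are $2/3,4/5,6/7,\dots$. The constants in the theorem do not depend on $J$, so $J$ may grow with $H$. Since $\min_nnH^{1/n}\asymp\ln H$, no depth removes the drift factor.
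\end{remark}

\begin{remark}
If $S\le N/2$, then $\nu^2\ge G^2/(2S)$. Hence, for these tunings, the $\mathcal O(1/\sqrt{SKT})$ rate announced in \cite{fedmim} cannot hold under such participation with a constant independent of $K$. For $\mu>0$ and $\nu>0$, the logarithm in $D$ multiplies $\nu^2/\eps^2$, so the best PL rate of these tunings is of order $(\ln T)/T$.
\end{remark}

\begin{theorem}\label{thm:mass}
Let $0\le\delta\le1$. Over all stable tunings of any finite depth with negative mass at most $\delta$ and $\rho\le K$,
\[
\min T_x\asymp D\Big(\frac{\nu^2}{\eps^2}+\Psi_\delta(H)\Big),\qquad
\Psi_\delta(H)=\frac{\ln^2(1+\delta^{1/2}H^{1/4})}{\delta},\qquad \Psi_0(H)=\sqrt H .
\]
For $\delta=0$, the lower bound does not need stability, and depth $1$ attains it.
\end{theorem}

\begin{remark}
The case $\delta=0$ is the range of inertial weights analyzed in \cite{fedmim}. In this range, with $\rho\le K$, FedMIM has the same worst-case order as tuned FedCM with plain averaging. Negative mass begins to help at $\delta\asymp H^{-1/2}$. Every fixed $\delta\in(0,1]$ gives a factor of order $\ln^2H$, so the factor $\ln H$ of Theorem~\ref{thm:depth} needs larger weights. We do not optimize the depth used for $\delta>0$.
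\end{remark}

\begin{theorem}\label{thm:look}
Let $\mu=\sigma=0$, $S=N$, $J\ge1$ and $\bar\rho>0$. Put
\[
\Upsilon=\max\Big\{1,\ \min\big\{H^{1/(J+1)},\,(KH/\bar\rho)^{1/J}\big\}\Big\}.
\]
Over all stable tunings with depth at most $J$ and $\rho\le\bar\rho$, we have $c_1D\Upsilon\le\min T_u\le c_2JD\Upsilon$, where $c_1,c_2>0$ are absolute constants.
\end{theorem}

\begin{remark}
For fixed $J$, look-ahead does not change the order of $T_u$ until it exceeds $KH^{1/(J+1)}$. At $\rho=KH$ it removes the drift factor. In that tuning the first query of each round is $u_t$, so the method imitates a server learning rate of $1/A$.
\end{remark}

\section{Examples}

We report no experiments. Table~\ref{tab} evaluates the tunings of Theorem~\ref{thm:depth} for $H=10^6$. Its last column omits the absolute constants, which we have not optimized. The two-step weights have opposite signs, unlike the pair $(0.6,0.3)$ selected in \cite{fedmim}. These are worst-case tunings, and they need not be the best ones on a given dataset.

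\begin{table}[h]
\centering
\caption{Tunings of Theorem~\ref{thm:depth} for $H=10^6$ (weights rounded).}\label{tab}
\begin{tabular}{clc}
\toprule
$J$ & $(\alpha_0,\alpha_1,\dots)$ & $\Lambda_J(H)$\\
\midrule
0 & none & $10^6$\\
1 & $(0.999)$ & $2000$\\
2 & $(1.98,\,-0.9801)$ & $300$\\
3 & $(2.905132,\,-2.813263,\,0.908100)$ & $126.5$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Under Assumptions~\ref{a1}--\ref{a5}, we determined the optimal round complexity of stable constant-parameter FedMIM with look-ahead at most $K$, in terms of its depth and in terms of its negative mass. With nonnegative weights, extra steps do not improve the order of the complexity. With signed weights, they reduce a polynomial drift factor to a logarithmic one. Time-varying parameters and the regime $\sigma^2>KG^2$ remain open.

\appendix

\subsection{Preliminary Lemmas}

We use three classical facts. Below, $\mathbb D$ is the open unit disk and $C$ denotes an absolute constant that may change from line to line.

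\begin{lemma}\label{lem:sample}
The average of $S$ vectors drawn uniformly without replacement from $a_1,\dots,a_N$ has mean $\bar a=\frac1N\sum_ia_i$ and variance $\frac\varkappa N\sum_i\|a_i-\bar a\|^2$.
\end{lemma}

\begin{lemma}[Schottky's theorem \cite{ahlfors}]\label{lem:schottky}
If $g$ is holomorphic in $\mathbb D$ and omits $0$ and $1$, then $\ln|g(z)|\le\frac{1+|z|}{1-|z|}(7+\ln^+|g(0)|)$. Composing with the automorphism of $\mathbb D$ that exchanges $0$ and $z$ gives
\[
\ln|g(0)|\le3\,(7+\ln^+|g(z)|)\qquad\text{for }|z|\le1/2 .
\]
\end{lemma}

\begin{lemma}[Hardy's inequality \cite{duren}]\label{lem:hardy}
If $g(z)=\sum_kg_kz^k$ is holomorphic in $\mathbb D$, then $\sum_{k\ge1}|g_k|\le\frac12\lim_{r\uparrow1}\int_{-\pi}^{\pi}|g'(re^{\mathrm i\phi})|\,d\phi$.
\end{lemma}

\subsection{Key Lemmas}

We begin with scalar quadratic clients. Define $\psi(\lambda)=\frac1K\sum_{k<K}(1-\gamma\lambda)^k$. Suppose that a client has loss $\frac\lambda2x^2+b_ix$ and additive gradient noise $n_{i,k}$. Unrolling its $K$ steps gives
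\begin{equation}\label{eq:quad}
x^t_{i,K}-x_t=\psi(\lambda)\big[m_t-h\lambda(x_t+\ell_t)-hb_i\big]-\gamma\sum_{k<K}(1-\gamma\lambda)^{K-1-k}n_{i,k}.
\end{equation}
If $0<h\lambda\le\frac12$, then $k\gamma\lambda/2\le1-(1-\gamma\lambda)^k\le k\gamma\lambda$ for $k<K$. Since $K\ge2$, it follows that
\begin{equation}\label{eq:psi}
\frac{h\lambda}8\le1-\psi(\lambda)\le\frac{h\lambda}2,\qquad
\chi_\lambda:=\frac{1/\psi(\lambda)-1}{h\lambda}\in\Big[\frac18,1\Big].
\end{equation}
For such $\lambda$, put
\[
U_\lambda(z)=\chi_\lambda(1-z)+z\big(1+(1-z)b(z)\big),\qquad P_\lambda(z)=(1-z)a(z)+h\lambda U_\lambda(z).
\]

\begin{lemma}\label{lem:char}
Suppose that all clients have the same curvature $\lambda\in(0,L]$, with $h\lambda\le\frac12$. Let
\[
\xi_t=\frac1S\sum_{i\in\mathcal S_t}\Big(b_i+\sum_{k<K}\frac{(1-\gamma\lambda)^{K-1-k}}{K\psi(\lambda)}\,n_{i,k}\Big),
\]
where the noise is that of round $t$. Then $X(z)=\sum_t(x_t-x_0)z^t$ satisfies
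\begin{equation}\label{eq:char}
P_\lambda(z)X(z)=-hz\Big(\sum_t\xi_tz^t+\frac{\lambda x_0}{1-z}\Big).
\end{equation}
If the tuning is stable, then neither $P_\lambda$ nor $a$ has a zero in $\mathbb D$.
\end{lemma}

\begin{proof}
By \eqref{eq:quad}, $v_{t+1}/\psi(\lambda)=m_t-h\lambda(x_t+\ell_t)-h\xi_t$. Multiply by $z^{t+1}$ and sum. With $V=\sum_tv_tz^t=(1-z)X$, we have $\sum_tm_tz^{t+1}=(1-a)V$ and $\sum_t\ell_tz^t=bV$. This gives \eqref{eq:char}.

Now take $\xi_t=0$ and $x_0=1$. Stability makes $X$ holomorphic in $\mathbb D$. The right side of \eqref{eq:char} vanishes only at $0$, and $P_\lambda(0)=1/\psi(\lambda)\ne0$. So $P_\lambda$ has no zero in $\mathbb D$. As $\lambda\downarrow0$, $P_\lambda\to(1-z)a$ uniformly on $\mathbb D$. Hurwitz's theorem gives the claim for $a$.
\end{proof}

The next lemma shows that no choice of weights permits a large local step.

\begin{lemma}\label{lem:trap}
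If $hL\ge64/H$, then $T_x=T_u=\infty$.
\end{lemma}

\begin{proof}
We first find $\lambda\in[L/2,L]$ such that $\psi=\psi(\lambda)$ satisfies $|\psi/(1-\psi)|\le H/8$.
\begin{itemize}
\item If $\gamma L\le1$, take $\lambda=L$. Then $0\le\psi\le1$. Monotonicity of $\psi(\cdot)$ and \eqref{eq:psi} give $1-\psi\ge\frac18\min\{hL,\frac12\}\ge8/H$.
\item If $1<\gamma L\le4$, choose $\lambda$ with $\gamma\lambda\in[1,2]$. Then $0\le\psi\le1/K\le\frac12$.
\item If $\gamma L>4$, take $\lambda=L$. Then $\psi<0$ for even $K$, and $\psi\ge(1+3^K)/(4K)\ge2$ for odd $K$.
\end{itemize}
Let $p=\lfloor N/2\rfloor/N\ge\frac13$, $g=2\eps/(p(1-\psi))$ and $x_0=0$. Give $pN$ clients the loss $\frac\lambda2x^2+gx$, and another $pN$ clients the loss $-\psi gx$. A remaining client, if there is one, has loss $0$. Gradients are exact.

Then $f'(x)=p\lambda x+2\eps$. So $f$ has PL constant $p\lambda\ge L/6\ge\mu$, and its initial gap is at most $12\eps^2/L\le\Delta$. Moreover,
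\[
\frac1N\sum_i(f_i')^2=p\Big(\frac{f'}p+\psi g\Big)^2+p\psi^2g^2
\le\frac{4}{3p}(f')^2+5p\psi^2g^2\le4(f')^2+\frac{60\,\eps^2\psi^2}{(1-\psi)^2}\le B^2(f')^2+G^2 .
\]
Hence the problem is admissible.

The constant terms in \eqref{eq:quad} are $-h\psi g$ for the first group and $h\psi g$ for the second. They cancel in expectation. So $\E x_t$ obeys a homogeneous linear recursion with zero initial data, and $\E x_t=0$ for all $t$. Since $u_t$ is a linear combination of the iterates, also $\E u_t=0$. Thus $\E f'(x_t)=\E f'(u_t)=2\eps$ for all $t$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $hL\le1$ and $d=\lfloor D/3000\rfloor$. Then $d\ge2$. There is an admissible problem with identical clients and exact gradients on which $\|\nabla f(x_t)\|\ge2\eps$ and $\|\nabla f(u_t)\|\ge2\eps$ for all $t\le(d-1)\max\{\tau,1\}$. In particular,
\[
\min\{T_x,T_u\}\ge D(\tau+1)/18000 .
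\]
\end{lemma}

\begin{proof}
We have $D\ge\ln2\cdot\min\{L/\mu,L\Delta/\eps^2\}>6000$. Therefore $d\ge2$ and $d-1\ge D/9000$.

\emph{Construction.} Define $\varphi$ by $\varphi(-2)=0$ and $\varphi'(\zeta)=\frac14\max\{2-|\zeta|,0\}$. It increases from $0$ to $1$. Let $\theta(\zeta)=\varphi(8\zeta-6)$, which equals $0$ for $\zeta\le\frac12$ and $1$ for $\zeta\ge1$. Put
\[
\vartheta=(1-792\mu/L)^{1/2},\qquad s_j=\frac{176\,\eps}L\,\vartheta^{\,j-d}.
\]
For $x\in\mathbb R^d$, let $\zeta_j$ be the $j$th coordinate of $x$ divided by $s_j$. Set $\zeta_0=1$ and $\zeta^-=\max\{-\zeta,0\}$. Every client has the loss $f=\frac L{22}F$, where
\[
F(x)=\sum_{j=1}^ds_j^2\Big[1-\theta(\zeta_{j-1})\varphi(\zeta_j)+\tfrac12(\zeta_j^-)^2\Big],
\]
and $x_0=0$. Then $\min F=0$ and
\begin{equation}\label{eq:partial}
\partial_jF=-s_j\big[\theta(\zeta_{j-1})\varphi'(\zeta_j)+\zeta_j^-+\vartheta^2\theta'(\zeta_j)\varphi(\zeta_{j+1})\big],
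\end{equation}
where the last term is absent for $j=d$. All three terms in the bracket are nonnegative.

\emph{Smoothness and gap.} We have $\varphi'\le\frac12$ and $\theta'\le4$, and these derivatives have Lipschitz constants $\frac14$ and $16$. So $\nabla F$ is Lipschitz. Its derivative is tridiagonal almost everywhere, with absolute row sums at most $\frac14+1+16+2\cdot2<22$. Hence $f$ is $L$-smooth.

Let $\mu>0$ and $\omega=1584\mu/L$. Then $\vartheta^{-2}\le e^\omega$ and
\[
\sum_{i=0}^{d-1}\vartheta^{-2i}\le\frac{e^{\omega d}-1}\omega\le\frac{(1+\mu\Delta/\eps^2)^{1584/3000}-1}\omega\le\frac{L\Delta}{3000\,\eps^2}.
\]
The final bound also holds for $\mu=0$. Therefore $f(0)\le(1408\,\eps^2/L)\sum_{i=0}^{d-1}\vartheta^{-2i}\le\Delta$.

\emph{Gradient and PL inequality.} Let $j$ be the first index with $\zeta_j<1$, or $j=d+1$ if there is none. If $j\le d$, then \eqref{eq:partial} gives $|\partial_jF|\ge s_j/4$, and so $\|\nabla f\|\ge2\eps$.

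For $i<j$, the $i$th summand of $F$ equals $2s_i^2\varphi'(\zeta_i)^2\le2(\partial_iF)^2$. For $i\ge j$, it is at most $s_i^2+\frac12(\partial_iF)^2$. If $\mu>0$, then $\sum_{i\ge j}s_i^2\le16\|\nabla F\|^2/(1-\vartheta^2)$. Hence $F\le18\|\nabla F\|^2/(1-\vartheta^2)$, which is Assumption~\ref{a2} for $f$.

\emph{Progress.} Let $t_0=0$, and let $t_j$ be the first round that contains a query with $\zeta_j>\frac12$, or $\infty$ if there is none. Fix $j<d$. By \eqref{eq:partial} and induction, coordinate $j+1$ of every query and every gradient is zero before round $t_j$.

Consider a query in a round $t$ with $t_j\le t<t_j+\max\{\tau,1\}$. Suppose that all earlier queries had $|\zeta_{j+1}|\le\frac12$. Their gradients then satisfy $|\partial_{j+1}f|\le Ls_{j+1}/22$. The query is
\[
y^t_{i,k}=\Big[\Big(1-\frac kK\Big)x_t+\frac kK(x_t+m_t)\Big]+\ell_t-\gamma\sum_{l<k}g^t_{i,l}.
\]
By \eqref{eq:conv}, \eqref{eq:tau} and $hL\le1$, coordinate $j+1$ of each of the three terms has size at most $s_{j+1}/22$. If $\tau=0$, the first two are zero. So this query also has $|\zeta_{j+1}|\le\frac12$.

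By induction, $t_{j+1}\ge t_j+\max\{\tau,1\}$. For $t\le(d-1)\max\{\tau,1\}\le t_{d-1}$, the points $x_t$ and $u_t$ therefore have $\zeta_d=0$. The gradient bound above applies to them.
\end{proof}

Put $W=\sum_{r\le\tau}|w_r|$. Since $\tilde w_r=w_r-w_{r-1}$, the maximality of $\tau$ gives
\begin{equation}\label{eq:W}
hLW>\tfrac13\qquad\text{whenever }\rho\le K .
\end{equation}
We next show that a tuning with a short response time amplifies noise.

\begin{lemma}\label{lem:noise}
If $hL\le\frac12$, $\rho\le K$ and $T_x<\infty$, then $\tau+1\ge\nu^2/(64\eps^2)$.
\end{lemma}

\begin{proof}
Add one coordinate to the problem of Lemma~\ref{lem:chain}, starting at $0$. On it, client $i$ has the loss $\frac L2x^2+b_ix$, where $\sum_ib_i=0$ and $\frac1N\sum_ib_i^2=G^2$. The gradient noise in this coordinate is $\pm\sigma$ with equal probability. The enlarged problem is admissible, and its two blocks evolve separately.

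The variables $\xi_t$ of Lemma~\ref{lem:char} are independent and centered. The coefficients of $n_{i,0},\dots,n_{i,K-1}$ in their definition sum to $1$. So Lemma~\ref{lem:sample} and the Cauchy--Schwarz inequality give $\E\xi_t^2\ge\nu^2$.

Write $p(z)=1/P_L(z)=\sum_rp_rz^r$. Then $w=p+hL\,U_L\,p\,w$. The absolute values of the coefficients of $U_L$ sum to at most $5$. Comparing coefficients up to order $\tau$ gives
\[
W\le(1+5hLW)\sum_{r\le\tau}|p_r|.
\]
By \eqref{eq:W}, $hL\sum_{r\le\tau}|p_r|\ge\frac18$. For every $t\ge\tau+1$, equation \eqref{eq:char} applied to the new coordinate now yields
\[
\E\|\nabla f(x_t)\|^2\ge\nu^2\sum_{r\le\tau}(hLp_r)^2\ge\frac{\nu^2}{64(\tau+1)} .
\]
For $t\le\tau$, the first block gives $\|\nabla f(x_t)\|\ge2\eps$. So $T_x<\infty$ requires $\nu^2/(64(\tau+1))\le\eps^2$.
\end{proof}

\begin{lemma}\label{lem:response}
Let $hL\le64/H$.
\begin{enumerate}
\item[(i)] If the tuning is stable, has depth at most $J$ and has $\rho\le K$, then $\tau+1\ge\Lambda_J(H)/C$.
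\item[(ii)] Let $\rho\le K$ and let the negative mass be at most $\delta\le1$. If the tuning is stable or $\delta=0$, then $\tau+1\ge\Psi_\delta(H)/100$.
\item[(iii)] If the tuning is stable, has depth at most $J$ with $J\ge1$, and has $\rho\le\bar\rho$, then $\tau+1\ge\Upsilon/128$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a stable tuning, Lemma~\ref{lem:char} shows that $a$ is a product of at most $J$ factors $1-\zeta z$ with $|\zeta|\le1$. Majorizing each $1/(1-\zeta z)$ coefficientwise by $1/(1-z)$ gives
\begin{equation}\label{eq:binom}
W\le\binom{\tau+J+1}{J+1}\le(\tau+1)^{J+1},\qquad \sum_{r\le\tau}|\tilde w_r|\le(\tau+1)^J .
\end{equation}

\emph{Part (iii).} The maximality of $\tau$ and \eqref{eq:binom} give $(\tau+1)^{J+1}+(\bar\rho/K)(\tau+1)^J>H/64$. One of the two terms exceeds $H/128$, and the claim follows.

\emph{Part (i).} We first prove a bound that does not involve the depth:
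\begin{equation}\label{eq:log}
\ln\frac1{hL}\le36(\tau+1).
\end{equation}
We may assume that $\ln\frac1{hL}>21$. For $|z|\le\frac1{32}$, the bounds \eqref{eq:psi} and $|b(z)|\le1$ give
\[
|U_L(z)|\ge\frac18\cdot\frac{31}{32}-\frac1{32}\cdot\frac{65}{32}>\frac1{20}.
\]
So $\Theta=hL\,U_L\,w$ is holomorphic and nonzero on this disk. It also omits $-1$, because $1+\Theta=P_Lw$ and $P_L$ has no zero there. Finally, $|\Theta(0)|\le hL$.

Apply Lemma~\ref{lem:schottky} to $g(z)=-1/\Theta(z/32)$. It gives $|\Theta(z)|\le e^7(hL)^{1/3}$ for $|z|\le\frac1{64}$, and hence $hL|w(z)|\le e^{10}(hL)^{1/3}$ there. By \eqref{eq:W} and Cauchy's estimates,
\[
\tfrac13<hLW\le2e^{10}(hL)^{1/3}\,64^\tau .
\]
Taking logarithms proves \eqref{eq:log}.

Now let $Y=H/192$ and $n=J+1$. By \eqref{eq:W} and \eqref{eq:binom}, $Y<W\le(e(\tau+n)/n)^n$. If $Y^{1/n}\ge2e$, this gives $\tau\ge nY^{1/n}/(2e)\ge\Lambda_J(Y)/(2e)$. Otherwise $n\ge\lceil\frac12\ln Y\rceil$. Using this integer in the minimum that defines $\Lambda_J$, and then \eqref{eq:log}, we get $\Lambda_J(Y)\le e^2\ln Y\le36e^2(\tau+1)$. In both cases the claim follows from $\Lambda_J(H)\le192\Lambda_J(Y)$.

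\emph{Part (ii).} We claim that
\begin{equation}\label{eq:harnack}
|a(z)|\ge s\,e^{-4\delta/s}\qquad\text{for }|z|=1-s,\quad 0<s<1 .
\end{equation}
Let $p=1/(1+2\delta)$ and $g=p(1-a)$. Since $\sum_j|\alpha_j|<1+2\delta$, we have $|g(z)|\le|z|$ on $\mathbb D$. For $\delta=0$, this already gives \eqref{eq:harnack}.

For $\delta>0$, the function $\hat g=(p-g)/(1-pg)=pa/(1-pg)$ maps $\mathbb D$ into $\mathbb D\setminus\{0\}$, by Lemma~\ref{lem:char}. So $-\ln|\hat g|$ is positive and harmonic, and its value at $0$ is $\ln(1+2\delta)\le2\delta$. Harnack's inequality gives $|\hat g(z)|\ge e^{-4\delta/s}$. Since $|1-pg(z)|\ge s$, we obtain \eqref{eq:harnack}.

The mean of $|1-z|^{-2}$ over the circle $|z|=1-s$ is at most $1/s$. By Parseval's identity, $\sum_r|w_r|^2(1-s)^{2r}\le s^{-3}e^{8\delta/s}$. Put $m=\tau+1$, $x=\sqrt{\delta m}$ and $s=\max\{1,x\}/(2m)\le\frac12$. Then \eqref{eq:W} and the Cauchy--Schwarz inequality give
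\[
\frac H{192}<W\le\sqrt m\,(1-s)^{-\tau}s^{-3/2}e^{4\delta/s}\le\sqrt m\;e^{1+x}\,(2m)^{3/2}\,e^{8x}\le8m^2e^{9x}.
\]
For $\delta=0$, this gives $m\ge\sqrt H/100$. For $\delta>0$, multiply by $\delta^2$ and take fourth roots to get $\delta^{1/2}H^{1/4}\le7xe^{3x}$. Hence $\ln(1+\delta^{1/2}H^{1/4})\le10x$, which is the claim.
\end{proof}

We now turn to the upper bounds. Let $y_t=x_t+\ell_t$ be the first query of round $t$, and define
\[
\widetilde M(z)=\big(1+(1-z)b(z)\big)M(z),\qquad c^{(1)}(z)=z\,\frac{1-\widetilde M(z)}{1-z},\qquad c^{(2)}(z)=M(z)-A .
\]
Both $c^{(1)}$ and $c^{(2)}$ have zero constant term. By \eqref{eq:conv}, with $\bar g_t=0$ for $t<0$,
\begin{equation}\label{eq:filters}
y_t-u_t=\eta\sum_{s\ge1}c^{(1)}_s\bar g_{t-s},\qquad m_t=-\eta\sum_{s\ge1}c^{(2)}_s\bar g_{t-s}.
\end{equation}

\begin{lemma}\label{lem:upper}
Let $\bar\tau\ge1$, $c=1/200$, $\eta L=c/(\bar\tau+\nu^2/\eps^2)$ and $R=(1-\mu\eta/2)^{-1}$. Suppose that
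\begin{equation}\label{eq:cond}
A\le\frac{\bar\tau}H,\qquad \sup_s|c_s^{(j)}|\le2,\qquad \sum_s|c_s^{(j)}|R^s\le4\bar\tau\qquad(j=1,2).
\end{equation}
Then the tuning is stable. For every admissible problem and every integer $T\ge3200\,D(\bar\tau+\nu^2/\eps^2)$,
\[
\min_{t<T}\E\|\nabla f(u_t)\|^2\le\eps^2\qquad\text{and}\qquad\min_{t<T}\E\|\nabla f(y_t)\|^2\le\eps^2 .
\]
\end{lemma}

\begin{proof}
Let all $N$ clients run their local steps virtually, independently of $\mathcal S_t$. Write $\E_t$ for the expectation given the rounds before $t$. Define
\[
\Gamma_t=\E\|\nabla f(u_t)\|^2,\qquad Q_t=\E\|\bar g_t\|^2,\qquad e_t=\frac{L^2}{NK}\sum_{i,k}\E\|y^t_{i,k}-u_t\|^2 .
\]
These are finite by Assumptions~\ref{a1} and \ref{a3}. Let $\av{\cdot}$ denote the average over $0\le t<T$ with weights proportional to $R^t$, and put $Z=\av\Gamma+\av e+\eps^2$.

\emph{Moments of $\bar g_t$.} Smoothness gives $\E\|\E_t\bar g_t-\nabla f(u_t)\|^2\le e_t$. Split each stochastic gradient into $\nabla f_i(u_t)$, the difference $\nabla f_i(y^t_{i,k})-\nabla f_i(u_t)$, and the noise. The noise terms are orthogonal, so Lemma~\ref{lem:sample} gives
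\[
Q_t\le3(1+\varkappa B^2)\Gamma_t+3e_t+3\nu^2 .
\]
Since $\varkappa B^2\le\varkappa H^2\le\nu^2/\eps^2$, we obtain $\eta L\av Q\le3cZ$.

\emph{Inertial terms.} In \eqref{eq:filters}, split $\bar g_t$ into $\E_t\bar g_t$ and a martingale difference. Their second moments are at most $2\Gamma_t+2e_t$ and $Q_t$. Use the Cauchy--Schwarz inequality on the first part and orthogonality on the second. By \eqref{eq:cond},
\begin{equation}\label{eq:lag}
L^2\max\big\{\av{\E\|y-u\|^2},\av{\E\|m\|^2}\big\}\le2\eta^2L^2\big(16\bar\tau^2\av{2\Gamma+2e}+8\bar\tau\av Q\big)\le112c^2Z .
\end{equation}

\emph{Local drift.} We have $y^t_{i,k}-u_t=(y_t-u_t)+\frac kKm_t-\gamma\sum_{l<k}g^t_{i,l}$. The same three-way split of the gradients gives
\[
e_t\le5L^2\E\|y_t-u_t\|^2+5L^2\E\|m_t\|^2+5h^2L^2\big(G^2+B^2\Gamma_t+e_t+\sigma^2/K\big).
\]
Here $hL=A\eta L\le c/H$, $B\le H$ and $\sigma^2\le KG^2$. Together with \eqref{eq:lag}, this gives $\av e\le1130c^2Z\le0.03Z$.

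\emph{Descent.} Let $F_t=\E f(u_t)-f_*$. Since $u_{t+1}=u_t-\eta\bar g_t$, Assumptions~\ref{a1} and \ref{a2} give
\[
F_{t+1}\le F_t-\frac\eta2\Gamma_t+\frac\eta2(e_t+\eta LQ_t)\le\frac{F_t}R-\frac\eta4\Gamma_t+\frac\eta2(e_t+\eta LQ_t).
\]
Multiply by $R^t$ and sum over $t<T$. This yields
\[
\av\Gamma\le I+2\av e+2\eta L\av Q\le I+0.09Z,\qquad I=\frac{4\Delta}{\eta\sum_{t=1}^TR^t}.
\]
By assumption, $\eta LT\ge16D$. For $\mu=0$, this gives $I\le\eps^2/4$. For $\mu>0$, we have $I=2\mu\Delta/(R^T-1)$ and $R^T\ge e^{\mu\eta T/2}\ge1+8\mu\Delta/\eps^2$, so again $I\le\eps^2/4$.

Hence $Z\le1.25\eps^2+0.12Z$. It follows that $Z\le1.5\eps^2$ and $\av\Gamma\le0.4\eps^2$. By smoothness and \eqref{eq:lag},
\[
\av{\E\|\nabla f(y)\|^2}\le2\av\Gamma+224c^2Z<\eps^2 .
\]

\emph{Stability.} Condition \eqref{eq:cond} also holds with $R=1$, and the argument above used no lower bound on $\Delta$. Apply it to $f_i=\lambda x^2/2$ with $\mu=0$ and $\Delta=\lambda/2$. The averages of $u_t^2$ are then bounded, so $u_t=\mathcal O(\sqrt t)$. The coefficients of $M$ are absolutely summable, so also $x_t=\mathcal O(\sqrt t)$.
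\end{proof}

\begin{lemma}\label{lem:positive}
Let $\bar\tau$ and $R$ be as in Lemma~\ref{lem:upper}. Suppose that $\widetilde M$ has nonnegative coefficients, and that its series converges and satisfies $(\ln\widetilde M)'\le\bar\tau$ on $[1,1+1/\bar\tau]$. Then $0\le c_s^{(1)}\le1$ and $\sum_sc_s^{(1)}R^s\le2\bar\tau$. If $\beta=0$, the same holds for $c^{(2)}$.
\end{lemma}

\begin{proof}
Since $\widetilde M(1)=1$, the coefficients of $\widetilde M$ form a probability distribution, and those of $c^{(1)}$ are its tail sums. We have $R-1\le\mu\eta\le c/\bar\tau$, so $\widetilde M(R)\le e^c$. By convexity, $c^{(1)}(R)\le R\widetilde M'(R)\le Re^c\bar\tau\le2\bar\tau$. If $\beta=0$, then $M=\widetilde M$ and $c^{(2)}(R)\le e^c\le2\bar\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:depth}}

\emph{Lower bound.} Take a tuning in the class with $T_x<\infty$. Lemma~\ref{lem:trap} gives $hL<64/H<\frac12$. Lemmas~\ref{lem:noise} and \ref{lem:response}(i) then give $\tau+1\ge(\nu^2/\eps^2+\Lambda_J(H))/C$. The bound follows from Lemma~\ref{lem:chain}.

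\emph{Upper bound.} For $1\le n\le J+1$, take
\[
q=H^{-1/n},\qquad a(z)=(1-(1-q)z)^{n-1},\qquad\beta=0,\qquad\bar\tau=2n/q ,
\]
and choose $\eta$ as in Lemma~\ref{lem:upper}. Then $A=q^{n-1}\le\bar\tau/H$, and $M$ has nonnegative coefficients. For $1\le z\le1+q/2$, we have $1-(1-q)z\ge q/2$ and hence $(\ln M)'(z)\le\bar\tau$. Since $1/\bar\tau\le q/2$, Lemmas~\ref{lem:positive} and \ref{lem:upper} apply. As $y_t=x_t$, the tuning is stable and has $T_x\le CD(\nu^2/\eps^2+nH^{1/n})$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:mass}}

The lower bound follows as above, with part (ii) of Lemma~\ref{lem:response} in place of part (i). Lemmas~\ref{lem:trap}--\ref{lem:noise} do not use stability. For $\delta=0$, the tuning above with $n=2$ has the single weight $\alpha_0=1-H^{-1/2}\ge0$ and gives the upper bound.

Now let $\delta>0$ and take $\beta=0$. We construct a filter of infinite depth and then truncate it.

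\emph{A filter with small negative mass.} For $0<\delta'\le\frac12$, define
\[
\omega(z)=\frac{\delta'z}{1-z},\qquad k(\omega)=\frac{e^{-\omega}}{1+\omega},\qquad \hat a(z)=(1-z)\,k(\omega(z)),\qquad \Omega(z)=\hat a(z)-(1-z).
\]
On $\mathbb D$ we have $\operatorname{Re}\omega>-\frac14$. So $\hat a$ is holomorphic and nonzero there, and $\hat a(0)=1$. Since $(1-z)\omega'=\omega+\delta'$,
\[
\Omega'=\big[1-k(\omega)+\omega k'(\omega)\big]+\delta'k'(\omega).
\]
The functions $k$, $k'$ and $\omega k'$ are bounded on $\operatorname{Re}\omega\ge-\frac14$, and the bracket vanishes to second order at $\omega=0$. Hence $|\Omega'|\le C(\delta'+\min\{1,|\omega|^2\})$.

For $z=re^{\mathrm i\phi}$ with $\frac12\le r<1$ and $|\phi|\le\pi$, we have $|\omega|\le C\delta'/|\phi|$. So the integral of $|\Omega'|$ over $\phi$ is at most $C\delta'$. By Lemma~\ref{lem:hardy}, the coefficients of $\Omega$ satisfy $\sum_j|\Omega_j|\le C_1\delta'$ for an absolute constant $C_1\ge2$. Fix $\delta'=\delta/C_1$. Then the positive coefficients of $\hat a-1=-z+\Omega$ sum to at most $\delta$.

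\emph{Damping.} Put
\[
\kappa=\delta'\sqrt H,\qquad q=\frac{\delta'}{4\ln(1+\kappa)},\qquad a_\infty(z)=\hat a((1-q)z),\qquad \bar\tau=\frac2q+\frac{8\delta'}{q^2}.
\]
Since $\ln(1+\kappa)\ge\delta'/2$, we have $q\le\frac12$. Therefore $\omega(1-q)\ge\delta'/(2q)=2\ln(1+\kappa)$, and $A_\infty=a_\infty(1)$ satisfies $0<A_\infty\le q/(1+\kappa)^2$. Using $(1+\kappa)\ln(1+\kappa)\ge\kappa$, we get
\[
\frac{A_\infty}{\bar\tau}\le\frac{q^2}{2(1+\kappa)^2}\le\frac{\delta'^2}{32\kappa^2}=\frac1{32H}.
\]
The series $1/\hat a=(1+\omega)e^\omega/(1-z)$ has nonnegative coefficients, and hence so does $M_\infty=A_\infty/a_\infty$. For $1\le z\le1+q/2$ and $\zeta=(1-q)z$,
\[
(\ln M_\infty)'(z)\le\frac1{1-\zeta}+\frac{2\delta'}{(1-\zeta)^2}\le\bar\tau .
\]
Choose $\eta$ as in Lemma~\ref{lem:upper}. The proof of Lemma~\ref{lem:positive} does not use finite depth. So $a_\infty$ satisfies every inequality in \eqref{eq:cond} with a factor $2$ to spare.

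\emph{Truncation.} Let $a_J$ be the Taylor polynomial of $a_\infty$ of degree $J$. It defines inertial weights with negative mass at most $\delta$. Fix $R'$ with $R<R'<1/(1-q)$. On $|z|\le R'$, the polynomials $a_J$ converge uniformly to $a_\infty$, which has no zero there. Hence $a_J(1)\to A_\infty$. The corresponding functions $c^{(1)}$ and $c^{(2)}$ are holomorphic on this disk for large $J$, and they converge uniformly on its boundary. By Cauchy's estimates, their coefficients converge in the norm $\sum_s|c_s|R^s$.

So for some finite $J$, the tuning $a=a_J$ has $A>0$ and satisfies \eqref{eq:cond}. By Lemma~\ref{lem:upper}, it is stable and has $T_x\le CD(\nu^2/\eps^2+\bar\tau)$.

Finally, let $y=\delta^{1/2}H^{1/4}$, so that $\kappa\le y^2$. We have $\ln(1+y^2)\le2\ln(1+y)$ and $\ln(1+y^2)\le3\ln^2(1+y)$. Therefore
\[
\bar\tau=\frac{8\ln(1+\kappa)+128\ln^2(1+\kappa)}{\delta'}\le C\,\Psi_\delta(H).
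\]
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:look}}

Here $\nu=0$ and $R=1$. The lower bound follows from Lemmas~\ref{lem:trap}, \ref{lem:chain} and \ref{lem:response}(iii).

For the upper bound, the tuning in the proof of Theorem~\ref{thm:depth} with $n=J+1$ gives $T_u\le CJDH^{1/(J+1)}$. For a second tuning, put $r=\bar\rho/K$ and $q=\min\{1,(r/H)^{1/J}\}$. Take $\beta_0=\bar\rho$, all other $\beta_j=0$, and
\[
a(z)=\Big(1-\frac r{1+r}z\Big)\big(1-(1-q)z\big)^{J-1},\qquad\bar\tau=2J/q .
\]
The look-ahead cancels the first factor of $a$, so that
\[
\widetilde M(z)=\Big(\frac q{1-(1-q)z}\Big)^{J-1}.
\]
As in the proof of Theorem~\ref{thm:depth}, Lemma~\ref{lem:positive} gives the conditions on $c^{(1)}$. The coefficients of $M$ form a probability distribution, which gives the conditions on $c^{(2)}$. Also $A=q^{J-1}/(1+r)\le\bar\tau/H$, because $q^J\le r/H$. By Lemma~\ref{lem:upper}, this tuning is stable and has
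\[
T_u\le CJD\max\{1,(KH/\bar\rho)^{1/J}\}.
\]
The better of the two tunings has $T_u\le CJD\Upsilon$. \hfill$\square$

\end{document}
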